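\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\T{\mathbb T}
\def\E{\mathbb E}
\def\bP{\mathbb P}
\def\X{\mathbf X}
\def\1{\mathbf 1}
\def\sE{\mathcal E}
\def\sF{\mathcal F}
\def\sG{\mathcal G}
\def\sH{\mathcal H}
\def\sL{\mathcal L}
\def\sP{\mathcal P}
\def\sW{\mathcal W_1}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\Var{\operatorname{Var}}
\def\Ent{\operatorname{Ent}}
\def\trel{t_{\rm rel}}
\def\tmix{t_{\rm mix}}
\def\pf{\noindent{\bf Proof.} }
\def\qed{\hfill$\Box$\medskip}

\begin{document}
\title{Doubly exponential metastability for mean-field particle systems driven by independent sub-diffusions}
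\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study $N$ particles on a torus that follow a smooth gradient dynamics with bounded forces and force gradients. Each particle runs on its own independent inverse subordinator, with drift $\kappa\ge0$. When the L\'evy tail is regularly varying with index in $(-1,0)$, we prove that the \emph{logarithm} of the mixing time agrees, up to powers of $N$, with the relaxation time of the Brownian system. When the large jumps have a moment of order greater than one, the mixing time itself does. In the heavy-tailed case this yields, for every smooth mean-field pair interaction, the iterated Arrhenius law $N^{-1}\log\log(2+\tmix)\to D$, where $D$ is the critical depth of the free energy. Suppose in addition that the solution of the mean-field stochastic differential equation (MF-SDE) converges to a non-global local minimizer of depth $D_*$, and that no other local minimizer has the same free energy. Then propagation of chaos holds before, and fails after, the time scale $\exp(e^{ND_*})$. The last section works out an example.
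\end{abstract}

\section{Introduction}

A mean-field equation stands in for a large but finite population, so a basic question is how long it can be trusted. On bounded time intervals the answer is given by propagation of chaos \cite{Sz}. On long intervals the two descriptions may part: the equation can settle in a local minimum of the free energy, which the $N$ particles eventually leave. For Brownian particles this takes a time exponential in $N$. The link with free energy barriers goes back to Dawson and G\"artner \cite{DG}. Monmarch\'e \cite{Mo} proved propagation of chaos over exponentially long times for quadratic attraction, and Banerjee \cite{Ba} found the sharp threshold $e^{ND_*}$ for particles on the circle, where $D_*$ is the depth of the well.

Sub-diffusions model particles that are held in traps for long random periods. Zhang and Chen \cite{ZC} proposed MF-SDEs driven by sub-diffusions as the macroscopic description of such populations. For subordinators with positive drift, they proved well-posedness and stochastic maximum principles. Related work treats control with driftless subordinators \cite{ZC2}, linear quadratic teams of agents with independent clocks \cite{FM}, and time-fractional mean field games \cite{CD}. These papers concern a fixed time horizon. We ask for how long the MF-SDE of \cite{ZC} describes its particle system, and how long that system needs to reach equilibrium.

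\medskip

Let $S$ be a strictly increasing subordinator with drift $\kappa\ge0$ and L\'evy measure $\nu$, and let $L_t:=\inf\{r>0:S_r>t\}$. We call $L$ a clock. Let $B$ be an independent $d$-dimensional Brownian motion. Put $\T:=\R^d/\mathbb Z^d$, fix a symmetric $W\in C^\infty(\T\times\T)$, and set $W_\mu(x):=\int W(x,y)\mu(dy)$. We consider
\begin{equation}\label{e:MF}
dX_t=-\tfrac12\nabla W_{\mu_t}(X_t)\,dL_t+dB_{L_t},\qquad \mu_t:=\hbox{the law of }X_t .
\end{equation}
This is the equation of \cite{ZC} with periodic gradient coefficients, additive noise and no $dt$ term, so that a trapped particle is at rest. Its particle system is
\begin{equation}\label{e:PS}
dX^i_t=-\tfrac12\nabla W_{\mu^N_t}(X^i_t)\,dL^i_t+dB^i_{L^i_t},\qquad \mu^N_t:=\frac1N\sum_{j=1}^N\delta_{X^j_t},
\end{equation}
where $(B^i,L^i)$, $1\le i\le N$, are independent copies of $(B,L)$.

Suppose that $\nu(t,\infty)$ is regularly varying at infinity with index $-\alpha\in(-1,0)$. Then $\E L_t=t^{\alpha+o(1)}$, whether or not $\kappa>0$. If all particles shared one clock, the system would be the Brownian one evaluated at $L_t$, and the scale $e^{ND_*}$ would become $e^{ND_*/\alpha}$. We show that with independent clocks it becomes $\exp(e^{ND_*})$. Theorems \ref{T:mix}, \ref{T:Arr} and \ref{T:chaos} contain the precise statements. For these heavy-tailed clocks they say the following.

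\begin{enumerate}
\item[(i)] Independent traps exponentiate the relaxation time. For any smooth Hamiltonian on $\T^N$ whose first and second partial derivatives are bounded uniformly in $N$, mean-field or not,
$$
N^{-C}\,\trel\le\log(2+\tmix)\le N^C\,\trel .
$$
Here $\tmix$ is the mixing time of the sub-diffusive system and $\trel$ is the inverse spectral gap of the Brownian system.

\item[(ii)] For \eqref{e:PS}, $N^{-1}\log\log(2+\tmix)$ converges to the critical depth $D$ of the free energy. The limit does not depend on $\alpha$ or $\kappa$, and no assumption is made on the critical points.

\item[(iii)] Let the particles start independently with law $\mu_0$. Suppose that $\mu_t$ converges to a local minimizer whose free energy differs from that of every other local minimizer. If it is not global and has depth $D_*$, then $\mu^N_t$ is close to $\mu_t$ at every deterministic time $t\le\exp(e^{N(D_*-\eps)})$, and is far from $\mu_t$ at every deterministic time $t\ge\exp(e^{N(D_*+\eps)})$, with probability tending to one. If it is global, the approximation is uniform in time.
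\end{enumerate}
The extra exponential comes from the heavy tail. When $\int_1^\infty x^p\nu(dx)<\infty$ for some $p>1$, the same theorems hold with one exponential removed. The borderline indices $\alpha=0$ and $\alpha=1$ are not treated.

\medskip

The mechanism is as follows. At time $t$ a typical particle sits in a trap whose duration is comparable to $t$. Its large operational time arrives in bursts, during which almost all other particles are at rest. However long a burst is, it can do no more than resample the few active particles. Each doubling of $t$ is therefore worth only polynomially many steps of a Gibbs sampler. The difficulty is that the bursts of several particles can be interlaced on all scales, and their generators do not commute. Proposition \ref{P:key} resolves this with an estimate that depends only on the \emph{number} of active particles.

The idea that independent heavy-tailed waiting times turn $t$ into $\log t$ appears in the physics literature. It was put forward by Lomholt et al.\ \cite{LLMA} for a chain of aging transitions, and by Sanders et al.\ \cite{Sa} for single-file diffusion, through scaling arguments and simulation. We know of no earlier result on mixing or metastability of the kind (i)--(iii) for such clocks. Mean-field spins with non-exponential waiting times were studied in \cite{DFP}, with emphasis on oscillations. The formulation of (iii) is modelled on the Brownian theorem of \cite{Ba}. That paper uses path large deviations, works modulo rotations and contains pathwise statements that are not covered here.

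Our proofs borrow several ideas. Controlling a displacement by the loss of norm is Halperin's device for products of projections \cite{Ha}. Products of projections also underlie the comparison of scan orders for Gibbs samplers in \cite{CLM,GM}. Lemma \ref{L:kernel} is a many-clock version of density bounds for bounded drifts, for which see \cite{QZ}. Section \ref{S:5} adapts the path method of Holley and Stroock \cite{HS}.

\medskip

The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $N$. In Sections \ref{S:2}--\ref{S:4} they depend only on $d$, the law of $S$ and the bound $M$ of Hypothesis \ref{H:H}. We take $N\ge2$, so that constant factors can be absorbed in $N^C$. The probability measures on $\T$ form a compact space $\sP$ under the Wasserstein distance $\sW$. A measure and its density are denoted by the same letter.

Section \ref{S:2} collects estimates for one clock. Section \ref{S:3} studies the particle system conditionally on its clocks, and Section \ref{S:4} averages over them to prove (i). Statements (ii) and (iii) are proved in Sections \ref{S:5} and \ref{S:6}. In Section \ref{S:7} we check all hypotheses for a model of rotators and compute its barrier.

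\section{Preliminaries on inverse subordinators}\label{S:2}

Write $\bar\nu(t):=\nu(t,\infty)$. The next hypothesis is in force throughout.

\begin{hypothesis}\label{H:S}\rm
Either $\kappa>0$ or $\nu(0,\infty)=\infty$, and one of the following holds.
\begin{enumerate}
\item[(a)] $\bar\nu$ is regularly varying at infinity with index $-\alpha$, where $0<\alpha<1$.
\item[(b)] $\int_1^\infty x^p\,\nu(dx)<\infty$ for some $p>1$.
\end{enumerate}
\end{hypothesis}
Case (b) includes Brownian motion. We define the \emph{effective time}
$$
\Psi(t):=\log(2+t)\quad\hbox{in case (a)},\qquad \Psi(t):=2+t\quad\hbox{in case (b)}.
$$

The clock $L$ is continuous, $L_t\to\infty$, and $\{L_t\le r\}=\{S_r\ge t\}$. Let $\phi$ be the Laplace exponent of $S$ and $\Phi(t):=1/\phi(1/t)$. Markov's inequality for $1-e^{-S_r/t}$ and for $e^{-S_r/t}$ gives
\begin{equation}\label{e:tail}
\bP(L_t\le r)\le 2r/\Phi(t),\qquad \bP(L_t>r)\le e^{1-r/\Phi(t)} .
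\end{equation}
More generally $\bP(L_t>r)\le e^{ut-r\phi(u)}$ for $u>0$. Since $\phi$ is unbounded, $L_t$ has all exponential moments. The strong Markov property of $S$ at $L_t$ gives
\begin{equation}\label{e:mean}
\E[L_{t+h}-L_t]\le\E L_h\le C(1+h).
\end{equation}

\begin{lemma}\label{L:clock}
There is $\gamma>0$ such that the following hold.
\begin{enumerate}
\item[\rm(i)] In case {\rm(a)}, $\bP(L_{t+h}>L_t)\le C(h/t)^\gamma$ for $1\le h\le t$.
\item[\rm(ii)] In case {\rm(a)}, $\bP(L_{Rt}-L_t\le\ell)\le C\ell R^{-\gamma}$ for $t,R,\ell\ge1$.
\item[\rm(iii)] In case {\rm(b)}, $\bP(L_{t+2h}-L_t\le1)\le Ch^{-\gamma}$ for $t\ge0$ and $h\ge1$.
\end{enumerate}
\end{lemma}

\pf In case (a), Karamata's theorem and Potter's bounds \cite{BGT} show that $\Phi(t)\bar\nu(t)$ has a positive finite limit, and that with $\beta:=(1+\alpha)/2$,
\begin{equation}\label{e:Potter}
c\,(v/u)^{\alpha/2}\le\Phi(v)/\Phi(u)\le C(v/u)^\beta\qquad\hbox{for }1\le u\le v .
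\end{equation}

(i) On $\{L_{t+h}>L_t\}$ we have $S_{L_t}\in[t,t+h)$. From then on, $S$ stays in $[t,t+2h]$ at least until it has grown by $h$. By \eqref{e:tail}, $\E L_h\ge\Phi(h)/8$. The strong Markov property therefore gives
\begin{equation}\label{e:hit}
\bP(L_{t+h}>L_t)\le\frac8{\Phi(h)}\int_0^\infty\bP(S_r\in[t,t+2h])\,dr .
\end{equation}
Write $S_r$ as a sum of two independent copies of $S_{r/2}$. If $S_r\ge t$, one of them is at least $t/2$. Hence by \eqref{e:tail},
$$
\bP(S_r\in[t,t+2h])\le C\Big(1\wedge\frac r{\Phi(t)}\Big)\sup_y\bP(S_{r/2}\in[y,y+2h]).
$$
There is $\xi_0\in(0,1]$ such that for $0<\xi\le\xi_0/h$,
$$
\int(1-\cos\xi x)\,\nu(dx)\ge(1-\cos1)\big(\bar\nu(1/\xi)-\bar\nu(2/\xi)\big)\ge\frac c{\Phi(1/\xi)}\ge\frac{c\,(h\xi)^\beta}{\Phi(h)} .
$$
Esseen's inequality \cite[Chapter III]{Pet} states that for any real random variable $Y$ and $l,a>0$, $\sup_y\bP(Y\in[y,y+l])\le C(l\vee a^{-1})\int_0^a|\E e^{i\xi Y}|\,d\xi$. Thus the supremum above is at most
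$$
Ch\int_0^\infty e^{-cr(h\xi)^\beta/\Phi(h)}\,d\xi\le C\big(\Phi(h)/r\big)^{1/\beta}.
$$
As $1<1/\beta<2$, the right side of \eqref{e:hit} is at most $C(\Phi(h)/\Phi(t))^{1/\beta-1}$. Now use \eqref{e:Potter}.

(ii) The probability is at most $\bP(L_t>r)+\bP(L_{Rt}\le r+\ell)$. Take $r=(\Phi(t)\Phi(Rt))^{1/2}$. Then \eqref{e:tail} and \eqref{e:Potter} bound the sum by $C\ell R^{-\alpha/4}$.

(iii) The probability is at most $\bP(S_{L_t}>t+h)+\bP(S_1\ge h)$, and the second term is at most $C/h$. By the compensation formula and \eqref{e:mean}, the first term equals
$$
\E\int_0^t\bar\nu(t+h-u)\,dL_u\le C\sum_{k\ge0}\bar\nu(h+k)\le Ch^{1-p}.
$$
This completes the proof. \qed

\section{Gradient systems with frozen clocks}\label{S:3}

This section and the next use no mean-field structure. For $x=(x_1,\dots,x_N)\in\T^N$, let $\nabla_i$ be the gradient in $x_i$.

\begin{hypothesis}\label{H:H}\rm
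$H\in C^\infty(\T^N)$ satisfies $|\nabla_iH|\le M$ and $|\nabla_i\nabla_jH|\le M$ for all $i,j$.
\end{hypothesis}
We study the solution $\X=(X^1,\dots,X^N)$ of
\begin{equation}\label{e:sys}
dX^i_t=-\tfrac12\nabla_iH(\X_t)\,dL^i_t+dB^i_{L^i_t},\qquad 1\le i\le N .
\end{equation}
Let $\Pi$ be the probability measure proportional to $e^{-H(x)}dx$. The symbols $\<\cdot,\cdot\>$, $\|\cdot\|$ and $\Var$ refer to $L^2(\Pi)$. The relaxation time of the Brownian system, in which $L^i_t=t$, is
$$
\trel:=\sup_f\frac{2\Var(f)}{\|\nabla f\|^2},
$$
where $f$ ranges over non-constant smooth functions. Let $x^{i,y}$ be $x$ with $x_i$ replaced by $y$. For $f\in L^2(\Pi)$, define
$$
\sG_i(f):=\int_{\T^N}\!\int_\T\big(f(x)-f(x^{i,y})\big)^2dy\,\Pi(dx),\qquad \sG(f):=\sum_{i=1}^N\sG_i(f).
$$
For $A\subset\{1,\dots,N\}$, the oscillation of $H$ in $x_A:=(x_i)_{i\in A}$ is at most $M\sqrt d\,|A|$. Hence
\begin{equation}\label{e:cond}
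\hbox{the density of $x_A$ given $x_{A^c}$ under $\Pi$ lies between $C^{-|A|}$ and $C^{|A|}$.}
\end{equation}
In particular, $\sG_i^{1/2}$ is a seminorm with $\sG_i(f)\le C\|f\|^2$.

\begin{lemma}\label{L:forms}
Suppose Hypothesis \ref{H:H} holds.
\begin{enumerate}
\item[\rm(i)] For every smooth $f$ there is a smooth $\widetilde f$ with $\|f-\widetilde f\|^2+\|\nabla\widetilde f\|^2\le N^C\sG(f)$.
\item[\rm(ii)] We have $\trel\ge c$, and $c\,\trel\le\sup_f\Var(f)/\sG(f)\le N^C\trel$, where $f$ ranges over non-constant elements of $L^2(\Pi)$.
\end{enumerate}
\end{lemma}

\pf (i) Let $E_j$ be the conditional expectation under $\Pi$ given all coordinates except $x_j$. It is an orthogonal projection, so $\|f-E_jf\|^2\le\sG_j(f)$. Put $f_0:=f$, $f_j:=E_jf_{j-1}$ and $\widetilde f:=f_N$. From $\|f-f_j\|\le\|f-E_jf\|+\|f-f_{j-1}\|$ we get $\|f-f_j\|^2\le N\sG(f)$ for all $j$. For $i\ne j$,
$$
\nabla_iE_ju=E_j\nabla_iu-E_j\big[(u-E_ju)\nabla_iH\big].
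$$
Since $\nabla_if_i=0$, it follows that $\|\nabla_i\widetilde f\|\le M\sum_{j>i}\|f_{j-1}-f_j\|\le2MN(N\sG(f))^{1/2}$.

(ii) By \eqref{e:cond}, the density of $x_1$ is bounded above and below. Testing with a fixed function of $x_1$ gives $\trel\ge c$. The Poincar\'e inequality on $\T$ and \eqref{e:cond} give $\sG(f)\le C\|\nabla f\|^2$, which is the lower bound for the supremum. For the upper bound, use (i), the inequality $\Var(f)\le2\|f-\widetilde f\|^2+\trel\|\nabla\widetilde f\|^2$, and the density of smooth functions. \qed

For the remainder of this section, $L^1,\dots,L^N$ are arbitrary \emph{deterministic} continuous non-decreasing functions vanishing at $0$. The noise in \eqref{e:sys} is additive, so Picard iteration solves the equation uniquely, path by path. The solution is a time-inhomogeneous Markov process. Its transition operators are denoted by $P_{s,t}$, so that $P_{s,u}=P_{s,t}P_{t,u}$. Fix $s\le t$ and put
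$$
P:=P_{s,t},\qquad \ell_i:=L^i_t-L^i_s,\qquad \Lambda:=\sum_i\ell_i,\qquad \Theta(g):=\|g\|^2-\|Pg\|^2 .
$$
We call $A:=\{i:\ell_i>0\}$ the set of particles that are \emph{active} in $[s,t]$.

\begin{lemma}\label{L:energy}
Suppose Hypothesis \ref{H:H} holds, and let $f,g\in L^2(\Pi)$.
\begin{enumerate}
\item[\rm(i)] $\Pi$ is invariant for $P$. In particular, $P$ is a contraction on $L^2(\Pi)$.
\item[\rm(ii)] $|\<f,g-Pg\>|\le N^C\big((1+\Lambda)\sG(f)\big)^{1/2}\|g\|$.
\item[\rm(iii)] If $\ell_i\ge1$ for all $i$, then $\sG(Pg)\le CN\Lambda\,\Theta(g)$.
\end{enumerate}
\end{lemma}

\pf We may take $f$ and $g$ smooth. If a sequence of clocks converges uniformly on $[s,t]$, the solutions of \eqref{e:sys} converge path by path, by the Arzel\`a--Ascoli theorem and uniqueness. Then $Pg$ converges boundedly. So we may assume that the clocks are piecewise linear with positive slopes.

In that case $g_r:=P_{r,t}g$ is smooth in $x$ and
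$$
dg_r=-\sum_j\sL_jg_r\,dL^j_r,\qquad \sL_j:=\tfrac12\Delta_j-\tfrac12\nabla_jH\cdot\nabla_j .
$$
Since $\<u,\sL_jv\>=-\frac12\<\nabla_ju,\nabla_jv\>$, we obtain
\begin{equation}\label{e:en}
\<u,g-Pg\>=\frac12\sum_j\int_s^t\<\nabla_ju,\nabla_jg_r\>\,dL^j_r,\qquad
\Theta(g)=\sum_j\int_s^t\|\nabla_jg_r\|^2\,dL^j_r
\end{equation}
for smooth $u$. Taking $u=1$ proves (i). By Cauchy--Schwarz, $|\<u,g-Pg\>|\le\Lambda^{1/2}\|\nabla u\|\,\|g\|$. Apply this to $u=\widetilde f$ from Lemma \ref{L:forms}, and add $2\|f-\widetilde f\|\,\|g\|$, to get (ii).

For (iii), note that $\nabla_i\sL_jv=\sL_j\nabla_iv-\frac12(\nabla_i\nabla_jH)\nabla_jv$. By Duhamel's formula, (i) and \eqref{e:en}, for each $r\in[s,t]$,
$$
\|\nabla_iPg\|\le\|\nabla_ig_r\|+M\sum_j\int_s^t\|\nabla_jg_v\|\,dL^j_v\le\|\nabla_ig_r\|+M\big(\Lambda\Theta(g)\big)^{1/2}.
$$
Averaging with respect to $dL^i_r/\ell_i$ gives $\|\nabla_iPg\|\le(1+M\Lambda^{1/2})\Theta(g)^{1/2}$. Finally, $\sG(Pg)\le C\|\nabla Pg\|^2$. \qed

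These bounds deteriorate as $\Lambda$ grows, and in case (a) we shall meet doubly exponential values of $\Lambda$. We now derive bounds that do not involve it. Let $p_\sigma:=e^{\sigma\Delta/2}$ be the heat semigroup on $\T$, with $p_0$ the identity and $p_\infty\varphi:=\int_\T\varphi$. Define
$$
\sigma^\pm(\ell):=\ell\pm\tfrac13\ell^{3/2}\ \hbox{ for }\ell\le1,\qquad \sigma^\pm(\ell):=\infty\ \hbox{ for }\ell>1,\qquad G^\pm:=\bigotimes_{i=1}^Np_{\sigma^\pm(\ell_i)} .
$$

\begin{lemma}\label{L:kernel}
Suppose Hypothesis \ref{H:H} holds. Then for every $x\in\T^N$,
$$
C^{-|A|}G^-(x,\cdot)\le P(x,\cdot)\le C^{|A|}G^+(x,\cdot).
$$
The same holds for $N\ge1$ and for time-dependent drifts, provided that the drift of each particle is bounded by $M$.
\end{lemma}

\pf The Gaussian kernel $q(z)=(2\pi\sigma)^{-d/2}e^{-|z|^2/(2\sigma)}$ satisfies $|\nabla q|=q|z|/\sigma$ and $\Delta q=q(|z|^2/\sigma^2-d/\sigma)$. Let $\varphi\ge0$ be smooth on $\T$. By Young's inequality and integration against $\varphi$, for all $\eta,\sigma>0$,
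\begin{equation}\label{e:gauss}
M|\nabla p_\sigma\varphi|\le\frac\eta2\Delta p_\sigma\varphi+\Big(\frac{M^2}{2\eta}+\frac{\eta d}{2\sigma}\Big)p_\sigma\varphi .
\end{equation}
Put $c_0:=2M^2+d$ and $v^\pm(\ell,\cdot):=e^{\pm c_0\sqrt\ell}\,p_{\sigma^\pm(\ell)}\varphi$ for $0\le\ell\le1$. Using \eqref{e:gauss} with $\eta=\sqrt\ell/2$, and $\sigma^\pm(\ell)\ge\ell/2$, we get
\begin{equation}\label{e:super}
\pm\Big(\partial_\ell v^\pm-\frac12\Delta v^\pm\Big)=\frac{\sqrt\ell}4\Delta v^\pm+\frac{c_0}{2\sqrt\ell}\,v^\pm\ge M|\nabla v^\pm|\qquad\hbox{for }0<\ell<1.
\end{equation}
For $\ell>1$, let $v^+$ be the constant $\sup v^+(1,\cdot)\le C\int\varphi$, and let $v^-$ be the constant $\inf v^-(1,\cdot)\ge c\int\varphi$.

Given smooth $\varphi_1,\dots,\varphi_N\ge0$, with corresponding functions $v_i^\pm$, set
$$
Z^\pm_r:=\prod_{i=1}^Nv_i^\pm(L^i_t-L^i_r,X^i_r),\qquad r\in[s,t].
$$
The martingale parts of different particles are orthogonal, so It\^o's formula has no cross terms. By \eqref{e:super}, the continuous finite variation part of $\pm Z^\pm$ is non-increasing. The only jumps occur at the deterministic times when some $L^i_t-L^i_r$ reaches $1$, and there $Z^+$ jumps down and $Z^-$ jumps up. Thus $Z^+$ is a bounded supermartingale and $Z^-$ is a bounded submartingale. Since $Z^\pm_t=\prod_i\varphi_i(X^i_t)$, and inactive particles contribute no constant, the asserted inequalities hold when tested against $\bigotimes_i\varphi_i$. They extend to indicators of boxes by bounded convergence, and then to all Borel sets. \qed

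\begin{prop}\label{P:key}
Suppose Hypothesis \ref{H:H} holds. There is $K=K(d,M)\ge1$ such that, for all clocks, all $s\le t$ and all $f,g\in L^2(\Pi)$,
\begin{enumerate}
\item[\rm(i)] $\|g-Pg\|^2\le K^{|A|}\,\Theta(g)$;
\item[\rm(ii)] $\sG_i(g)\le K^{|A|}\,\Theta(g)$ for each $i$ with $\ell_i>1$;
\item[\rm(iii)] $\<f,g-Pg\>^2\le K^{|A|}\,\sG(f)\,\Theta(g)$.
\end{enumerate}
\end{prop}

\pf If $A$ is empty then $P$ is the identity, so assume $|A|\ge1$. By invariance of $\Pi$,
\begin{equation}\label{e:var}
\Theta(g)=\int\Pi(dx)\int P(x,dy)\big(g(y)-Pg(x)\big)^2 .
\end{equation}
Both $P$ and $G:=G^-$ leave $x_{A^c}$ unchanged. Fix $x_{A^c}$, and let $|\cdot|_A$ be the norm of $L^2(dx_A)$. On this space $G$ is a symmetric Markov operator with spectrum in $[0,1]$. Expanding the square gives
\begin{equation}\label{e:fibre}
\int dx_A\int G(x,dy)\big(g(y)-Pg(x)\big)^2=|g|_A^2-|Gg|_A^2+|Gg-Pg|_A^2 .
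\end{equation}
By \eqref{e:var}, Lemma \ref{L:kernel} and \eqref{e:cond}, the average of \eqref{e:fibre} over $x_{A^c}$ under $\Pi$ is at most $C^{|A|}\Theta(g)$.

As $1-a^2\ge(1-a)^2$ on $[0,1]$, we have $|g|_A^2-|Gg|_A^2\ge|g-Gg|_A^2$. So \eqref{e:fibre} is at least $\frac12|g-Pg|_A^2$, and (i) follows from \eqref{e:cond}.

Let $U_i$ denote integration in $x_i$ with respect to Lebesgue measure. If $\ell_i>1$ then $G=GU_i$. Hence \eqref{e:fibre} is at least
$$
|g|_A^2-|U_ig|_A^2=\frac12\int dx_A\int_\T\big(g(x)-g(x^{i,y})\big)^2dy,
$$
which gives (ii).

For (iii), let $u:=(\prod_{i\in A}U_i)f$. It depends only on $x_{A^c}$, so $\<u,Pg\>=\int P(ug)\,d\Pi=\<u,g\>$. The $U_i$ are commuting orthogonal projections on $L^2(dx_A)$, whence $|f-u|_A^2\le\sum_{i\in A}|f-U_if|_A^2$. By \eqref{e:cond}, $\|f-u\|^2\le C^{|A|}\sG(f)$. Now apply Cauchy--Schwarz and (i) to $\<f,g-Pg\>=\<f-u,g-Pg\>$, and enlarge $K$. \qed

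\section{Mixing time of systems driven by independent sub-diffusions}\label{S:4}

From now on $L^1,\dots,L^N$ are independent copies of $L$, independent of the Brownian motions and of $\X_0$. The operators $P_{s,t}$ are then random, and Section \ref{S:3} applies to each realization. Define
$$
d_N(t):=\sup_{x\in\T^N}\ \sup_{V\subset\T^N\ {\rm Borel}}\big|\bP_x(\X_t\in V)-\Pi(V)\big|,\qquad \tmix:=\inf\{t\ge0:d_N(t)\le1/8\}.
$$
Here $\bP_x$ averages over the clocks as well as the Brownian motions.

In case (a), put $\delta:=N^{-c_1}$ and $T_0:=1/\delta$. A \emph{window} is an interval $[r,r']$ with $T_0\le r\le r'\le(1+\delta)r$. By Lemma \ref{L:clock}(i) we can fix $c_1\ge1$ so that each particle is active in a given window with probability at most $1/N$. By independence, the active set $A$ of a window then satisfies
\begin{equation}\label{e:KA}
\E\,K^{|A|}\le(1+K/N)^N\le e^K .
\end{equation}

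The next proposition limits how fast the system can move in effective time. The one after it shows that the system does move.

\begin{prop}\label{P:slow}
Suppose Hypotheses \ref{H:S} and \ref{H:H} hold. For $0\le s\le t$ and deterministic $f,g\in L^2(\Pi)$,
$$
\E\,|\<f,g-P_{s,t}g\>|\le N^C\big(\Psi(t)\,\sG(f)\big)^{1/2}\|g\| .
$$
\end{prop}

\pf In case (b) this follows from Lemma \ref{L:energy}(ii) and \eqref{e:mean}. In case (a), put $s':=t\wedge(s\vee T_0)$ and $g':=P_{s',t}g$, so that
$$
g-P_{s,t}g=(g-g')+(g'-P_{s,s'}g').
$$
Since $s'-s\le T_0$ and $\|g'\|\le\|g\|$, the second term is again handled by Lemma \ref{L:energy}(ii) and \eqref{e:mean}.

If $s'<t$, divide $[s',t]$ into $n\le N^C\Psi(t)$ windows $[r_{j-1},r_j]$, with active sets $A_j$, and put $g_j:=P_{r_j,t}g$. By Proposition \ref{P:key}(iii) and Cauchy--Schwarz,
$$
|\<f,g-g'\>|\le\sum_{j=1}^n\Big(K^{|A_j|}\sG(f)\big(\|g_j\|^2-\|g_{j-1}\|^2\big)\Big)^{1/2}\le\Big(\sG(f)\sum_{j=1}^nK^{|A_j|}\Big)^{1/2}\|g\| .
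$$
Take expectations and use \eqref{e:KA}. \qed

\begin{prop}\label{P:fast}
Suppose Hypotheses \ref{H:S} and \ref{H:H} hold. There are deterministic times $N\le s_0<s_1<\cdots$ with $\Psi(s_k)\le N^C(k+1)$ such that each interval $[s_{k-1},s_k]$ is good with probability at least $1-1/(100N)$. Here \emph{good} means that every clock increases by more than $1$ on the interval, and that
\begin{equation}\label{e:good}
\sG(P_{s_{k-1},s_k}g)\le N^C\big(\|g\|^2-\|P_{s_{k-1},s_k}g\|^2\big)\qquad\hbox{for all }g\in L^2(\Pi).
\end{equation}
\end{prop}

\pf In case (b), take $s_k:=2(k+1)N^{c_2}$ with $c_2$ large. By Lemma \ref{L:clock}(iii), \eqref{e:mean} and Markov's inequality, with the required probability all the increments exceed $1$ and their sum is at most $N^C$. Lemma \ref{L:energy}(iii) then gives \eqref{e:good}.

In case (a), let $n:=\lceil c_2N/\delta\rceil$, $R:=(1+\delta)^n\ge e^{c_2N/2}$ and $s_k:=R^kT_0$. The bound on $\Psi(s_k)$ is clear. The interval $[s_{k-1},s_k]$ consists of $n$ windows $[r_{j-1},r_j]$, with active sets $A_j$. By Lemma \ref{L:clock}(ii), the probability that some clock increases by at most $n$ on $[s_{k-1},s_k]$ is at most $CNnR^{-\gamma}$. This is less than $1/(200N)$ for a large constant $c_2$. By \eqref{e:KA}, the probability that $\sum_jK^{|A_j|}>200Nne^K$ is also at most $1/(200N)$.

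Suppose that neither event occurs. Put $g_j:=P_{r_j,s_k}g$ and $\Theta:=\|g\|^2-\|g_0\|^2$. By Proposition \ref{P:key}(i) and Cauchy--Schwarz,
$$
\|g_j-g_0\|^2\le\Theta\sum_{l=1}^nK^{|A_l|}\le N^C\Theta\qquad\hbox{for every }j.
$$
For each $i$ there is a window $[r_{j-1},r_j]$ on which $L^i$ increases by more than $1$. For that $j$, Proposition \ref{P:key}(ii) gives $\sG_i(g_j)\le N^C\Theta$. Therefore
$\sG_i(g_0)\le2\sG_i(g_j)+C\|g_j-g_0\|^2\le N^C\Theta$. Summing over $i$ proves \eqref{e:good}. \qed

No independence between intervals is needed in what follows. By Markov's inequality,
\begin{equation}\label{e:half}
\bP(\hbox{at least half of $n$ given intervals are good})\ge1-\frac1{50N}.
\end{equation}

\begin{theorem}\label{T:mix}
Suppose Hypotheses \ref{H:S} and \ref{H:H} hold. There is $C$, depending only on $d$, $M$ and the law of $S$, such that for all $N\ge2$,
$$
d_N(t)>\frac18\ \hbox{ if }\ \Psi(t)\le N^{-C}\trel,\qquad
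d_N(t)\le\frac1{25N}\ \hbox{ if }\ \Psi(t)\ge N^{C}\trel .
$$
In particular, $N^{-C}\trel\le\Psi(\tmix)\le N^C\trel$. In case {\rm(a)} this reads
$$
N^{-C}\,\trel\le\log(2+\tmix)\le N^C\,\trel .
$$
\end{theorem}

\pf Suppose that $d_N(t)\le1/8$. The operator $f\mapsto\E P_{0,t}f-\int f\,d\Pi$ has norm at most $1/4$ on $L^\infty(\Pi)$, and norm at most $2$ on $L^1(\Pi)$. By interpolation, its norm on $L^2(\Pi)$ is at most $2^{-1/2}$. Hence for $f$ with mean zero, by Proposition \ref{P:slow},
$$
(1-2^{-1/2})\|f\|^2\le\E\<f,f-P_{0,t}f\>\le N^C\big(\Psi(t)\sG(f)\big)^{1/2}\|f\| .
$$
By Lemma \ref{L:forms}(ii), $\trel\le N^C\Psi(t)$. This proves the first assertion.

For the second, let $t\ge s_{n+1}$. With probability at least $1-3/(100N)$, the interval $[s_0,s_1]$ is good, and so are at least half of the next $n$ intervals. Work on this event, and let $g:=\1_V-\Pi(V)$. On a good interval, \eqref{e:good} and Lemma \ref{L:forms}(ii) give
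$$
\|u\|^2\ge\big(1+N^{-C}/\trel\big)\|P_{s_{k-1},s_k}u\|^2\qquad\hbox{whenever }\int u\,d\Pi=0 .
$$
All clocks exceed $1$ at time $s_1$. So $P_{0,s_1}(x,\cdot)\le C^N\Pi$ by Lemma \ref{L:kernel} and \eqref{e:cond}. Consequently
$$
|P_{0,t}g(x)|\le C^N\|P_{s_1,t}g\|\le C^N\big(1+N^{-C}/\trel\big)^{-n/4}.
$$
Since $\trel\ge c$, the right side is at most $1/(100N)$ for $n=\lceil N^{C'}\trel\rceil$ and a large constant $C'$. Off the event we use $|P_{0,t}g|\le1$. Thus $d_N(t)\le1/(25N)$ for all $t\ge s_{n+1}$, and $\Psi(s_{n+1})\le N^C\trel$. \qed

\begin{remark}\rm
The bound on second derivatives in Hypothesis \ref{H:H} enters only through Lemma \ref{L:energy}(iii). In case (a), the theorem therefore holds for every smooth $H$ with $|\nabla_iH|\le M$.
\end{remark}

\section{Free energy barriers and the iterated Arrhenius law}\label{S:5}

For $\mu\in\sP$ define
$$
\sE(\mu):=\frac12\iint W\,d\mu\,d\mu,\qquad \sF(\mu):=\int_\T\mu\log\mu\,dx+\sE(\mu),
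$$
with $\sF(\mu):=\infty$ if $\mu$ has no density. The free energy $\sF$ is lower semicontinuous. Adding a constant to $W$, we assume that $\min\sF=0$. Write $\mu^x:=N^{-1}\sum_i\delta_{x_i}$. Then \eqref{e:PS} is \eqref{e:sys} with $H(x)=N\sE(\mu^x)$. We fix $M$, depending only on $W$, such that Hypothesis \ref{H:H} holds for all $N$ and $\sE$ is $M$-Lipschitz for $\sW$.

The \emph{communication height} and the \emph{critical depth} are
$$
\sH(\mu,\mu'):=\inf_\omega\sup_{0\le u\le1}\sF(\omega_u),\qquad
D:=\sup_{\sF(\mu),\,\sF(\mu')<\infty}\big(\sH(\mu,\mu')-\sF(\mu)-\sF(\mu')\big),
$$
where $\omega$ ranges over continuous paths in $\sP$ from $\mu$ to $\mu'$. Concatenating paths, and using the convexity of entropy along a segment, we get
\begin{equation}\label{e:height}
\sH(\mu,\mu'')\le\sH(\mu,\mu')\vee\sH(\mu',\mu''),\qquad
\sH(\mu,\mu')\le\sF(\mu)\vee\sF(\mu')+M\sW(\mu,\mu').
\end{equation}
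In particular $0\le D<\infty$.

Divide $\T$ into $q^d$ congruent cubes $Q$, where $q:=\lfloor N^{1/(2d)}\rfloor$. The \emph{type} $m_x\in\sP$ of $x\in\T^N$ is the measure that spreads the mass $\mu^x(Q)$ uniformly over $Q$, for every $Q$. There are at most $(N+1)^{q^d}=e^{o(N)}$ types, and $\sW(\mu^x,m_x)=o(1)$. Here and below, error terms are uniform in the configurations, types, measures and functions involved.

If a type $m$ and a measure $\mu$ satisfy $|m(Q)-\mu(Q)|\le4/N$ for all $Q$, then
\begin{equation}\label{e:round}
\sW(m,\mu)=o(1)\qquad\hbox{and}\qquad\sF(m)\le\sF(\mu)+o(1).
\end{equation}
Indeed, averaging $\mu$ over the cubes does not increase its entropy, and adjusting the masses then changes the entropy by $O(q^dN^{-1}\log N)$. For each $\mu$, choose a type $[\mu]$ whose masses are within $1/N$ of those of $\mu$, with $[m]=m$ for types. Two types are \emph{neighbours} if they differ by the move of one particle. By \eqref{e:round}, their free energies differ by $o(1)$.

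Let $\Omega_m:=\{x:m_x=m\}$. By the usual bounds on multinomial coefficients, its volume is $\exp(-N\int m\log m+o(N))$. On $\Omega_m$ we have $H=N\sE(m)+o(N)$. Also $\min_m\sF(m)=o(1)$ by \eqref{e:round}. It follows that
\begin{equation}\label{e:weight}
\int e^{-H}dx=e^{o(N)},\qquad \Pi(\Omega_m)=e^{-N\sF(m)+o(N)},
\end{equation}
and that the density of $\Pi$ is constant on $\Omega_m$ up to a factor $e^{o(N)}$. For $f\in L^2(\Pi)$, let $\bar f(m)$ be the Lebesgue average of $f$ over $\Omega_m$. We also regard $\bar f$ as the function $x\mapsto\bar f(m_x)$.

\begin{lemma}\label{L:land}
Let $f\in L^2(\Pi)$.
\begin{enumerate}
\item[\rm(i)] $\|f-\bar f\|^2\le e^{o(N)}\sG(f)$.
\item[\rm(ii)] $(\bar f(m)-\bar f(m'))^2\le e^{N\sH(m,m')+o(N)}\sG(f)$ for all types $m,m'$.
\item[\rm(iii)] If $\mu\in\sP$, $\lambda\in\R$ and $V=\{x:\sH(\mu,m_x)<\lambda\}$, then $\sG(\1_V)\le e^{-N\lambda+o(N)}$.
\end{enumerate}
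\end{lemma}

\pf Let $z$ be uniform on $\Omega_m$. Select an index and a cube in any way, possibly at random and depending on $z$. Obtain $z'$ by replacing the selected coordinate with a new uniform point of the selected cube. This point has density at most $q^d$, so
\begin{equation}\label{e:move}
\E\big(f(z)-f(z')\big)^2\le e^{o(N)}\sG(f)/\Pi(\Omega_m).
\end{equation}

(i) Starting from $z$, do the following for $i=1,\dots,N$. Choose $j$ uniformly in $\{i,\dots,N\}$. Move particle $i$ to a new uniform point in the cube of particle $j$. If $j\ne i$, then move particle $j$ to a new uniform point in the former cube of particle $i$. After each such step the configuration is uniform on $\Omega_m$. The first move of a step is of the kind in \eqref{e:move}, and so is the second move read backwards. At the end, the cubes have been uniformly permuted among the particles and all positions have been resampled. So the final configuration is independent of $z$. As there are at most $2N$ moves,
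$$
\E\big(f(z)-\bar f(m)\big)^2\le(2N)^2e^{o(N)}\sG(f)/\Pi(\Omega_m).
$$
Multiply by $\Pi(\Omega_m)$ and sum over the types.

(ii) First let $m'$ be the neighbour of $m$ obtained by moving a particle from $Q$ to $Q'$. If a uniformly chosen particle of $z$ in $Q$ is moved to a uniform point of $Q'$, the result is uniform on $\Omega_{m'}$. By \eqref{e:move} and \eqref{e:weight},
\begin{equation}\label{e:edge}
\big(\bar f(m)-\bar f(m')\big)^2\le e^{N\sF(m)+o(N)}\sG(f).
\end{equation}
For general $m,m'$, take a path $\omega$ between them with $\sup_u\sF(\omega_u)\le\sH(m,m')+1/N$. Every $\omega_u$ has a density, so the masses $\omega_u(Q)$ are continuous in $u$. Choose $0=u_0<\dots<u_n=1$ so that they change by at most $1/N$ from one $u_j$ to the next. Join $[\omega_{u_j}]$ to $[\omega_{u_{j+1}}]$ by moving particles one at a time from cubes with a surplus to cubes with a deficit. All masses stay within $4/N$ of those of $\omega_{u_j}$. By \eqref{e:round}, we obtain a chain of neighbours from $m$ to $m'$ on which $\sF\le\sH(m,m')+o(1)$. After erasing loops it has $e^{o(N)}$ steps. Apply \eqref{e:edge} along the chain.

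(iii) Suppose that $x$ and $x'$ differ in one coordinate and that exactly one of them lies in $V$. By \eqref{e:height}, $\lambda\le\sH(m_x,m_{x'})\le\sF(m_x)+o(1)$. Hence $\sG(\1_V)\le N\,\Pi\{x:\sF(m_x)\ge\lambda-o(1)\}$, and \eqref{e:weight} applies. \qed

\begin{theorem}\label{T:Arr}
Suppose Hypothesis \ref{H:S} holds and $W$ is smooth and symmetric. Then the mixing time of \eqref{e:PS} satisfies $N^{-1}\log\Psi(\tmix)\to D$. In case {\rm(a)} this reads
$$
\lim_{N\to\infty}\frac1N\log\log(2+\tmix)=D .
$$
\end{theorem}

\pf By Theorem \ref{T:mix} and Lemma \ref{L:forms}(ii), it suffices to prove that
$\sup_f\Var(f)/\sG(f)=e^{ND+o(N)}$. By Lemma \ref{L:land}(i)--(ii) and \eqref{e:weight},
$$
\Var(f)\le2\|f-\bar f\|^2+\sum_{m,m'}\Pi(\Omega_m)\Pi(\Omega_{m'})\big(\bar f(m)-\bar f(m')\big)^2\le e^{ND+o(N)}\sG(f).
$$
If $D=0$, the lower bound follows from Lemma \ref{L:forms}(ii). Otherwise take any $\mu,\mu'$ with $\lambda:=\sH(\mu,\mu')>\sF(\mu)+\sF(\mu')$, and let $V$ be as in Lemma \ref{L:land}(iii). For large $N$, \eqref{e:height} and \eqref{e:round} give $\sH(\mu,[\mu])<\lambda$ and $\sH(\mu',[\mu'])<\lambda$, and hence $\sH(\mu,[\mu'])\ge\lambda$. So $\Omega_{[\mu]}\subset V$ and $\Omega_{[\mu']}\subset V^c$, and
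$$
\Var(\1_V)/\sG(\1_V)\ge e^{N(\lambda-\sF(\mu)-\sF(\mu'))-o(N)}.
$$
Let $N\to\infty$, and then take the supremum over $\mu$ and $\mu'$. \qed

\section{Lifetime of the mean-field approximation}\label{S:6}

Fix $\mu_0\in\sP$, and let $X_0,X^1_0,X^2_0,\dots$ be independent with law $\mu_0$. We begin with bounded time intervals. The argument is the coupling of \cite{Sz}. We include it because we allow $\kappa=0$, whereas \cite{ZC} assumes $\kappa>0$.

\begin{lemma}\label{L:finite}
The MF-SDE \eqref{e:MF} has a unique strong solution. For every $T<\infty$, $\sup_{t\le T}\sW(\mu^N_t,\mu_t)\to0$ almost surely as $N\to\infty$.
\end{lemma}

\pf Solve \eqref{e:MF} path by path with two continuous flows $\mu,\mu'$ in the drift, and the same noise and initial value. Gronwall's lemma with respect to $dL$ gives
\begin{equation}\label{e:Gr}
|X_t-X'_t|\le Ce^{CL_T}\int_0^t\sW(\mu_s,\mu'_s)\,dL_s,\qquad t\le T .
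\end{equation}
The function $k(t):=C\,\E[e^{CL_T}L_t]$ is finite, continuous and non-decreasing. So on $C([0,T];\sP)$, the $n$-th iterate of the map that sends a deterministic flow to the laws of its solution has Lipschitz constant at most $k(T)^n/n!$. This proves existence and uniqueness.

Let $\bar X^i$ solve \eqref{e:MF} with the data $(X^i_0,B^i,L^i)$, and let $\bar\mu^N_t$ be the empirical measure of $\bar X^1_t,\dots,\bar X^N_t$. Put $k_N(t):=CN^{-1}\sum_ie^{CL^i_T}L^i_t$. Averaging \eqref{e:Gr} over the particles and using Gronwall's lemma with respect to $dk_N$, we get
$$
\sup_{t\le T}\sW(\mu^N_t,\mu_t)\le e^{k_N(T)}\sup_{t\le T}\sW(\bar\mu^N_t,\mu_t).
$$
By the law of large numbers on path space, the right side tends to $0$. \qed

Let $\rho_t$ be the conditional law of $X_t$ given $L$. For $\mu\in\sP$, let $\Gamma_\mu$ be the probability density proportional to $e^{-W_\mu}$.

\begin{lemma}\label{L:one}
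Suppose that $\nabla W_{\mu_t}\to\nabla W_\mu$ uniformly as $t\to\infty$, for some $\mu\in\sP$. Then $\mu_t\to\Gamma_\mu$, and $\chi_t:=\int\rho_t^2/\Gamma_\mu\,dx$ satisfies $\E\log\chi_t\to0$.
\end{lemma}

\pf Given $S$, we have $X_t=Y_{L_t}$, where
\begin{equation}\label{e:Y}
dY_r=-\tfrac12\nabla W_{\mu_{S_r}}(Y_r)\,dr+dB_r .
\end{equation}
Fix $l>0$. On $[r-l,r]$, compare $Y$ with the diffusion with drift $-\frac12\nabla W_\mu$ started from $Y_{r-l}$. By Girsanov's theorem and Pinsker's inequality, the total variation distance between their laws tends to $0$ as $r\to\infty$. The latter diffusion is uniformly ergodic with invariant law $\Gamma_\mu$. Letting $l\to\infty$, we conclude that $\rho_t\to\Gamma_\mu$ in total variation almost surely. Hence $\mu_t=\E\rho_t\to\Gamma_\mu$.

Lemma \ref{L:kernel} with $N=1$ gives $\rho_t\le C(1+L_t^{-d/2})$. Therefore $\chi_t\to1$ almost surely, and $0\le\log\chi_t\le C+d\log^+(1/L_1)$ for $t\ge1$. This bound is integrable by \eqref{e:tail}. \qed

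\begin{hypothesis}\label{H:min}\rm
\begin{enumerate}
\item[(i)] $\mu_*$ is a local minimizer of $\sF$ on $(\sP,\sW)$, and no other local minimizer has free energy $F_*:=\sF(\mu_*)$.
\item[(ii)] The solution of \eqref{e:MF} satisfies $\mu_t\to\mu_*$ as $t\to\infty$.
\end{enumerate}
\end{hypothesis}
A local minimizer solves the Euler--Lagrange equation $\mu_*=\Gamma_{\mu_*}$, so (ii) always holds for $\mu_0=\mu_*$. Section \ref{S:7} verifies (ii) in a model with a deterministic initial value. The \emph{depth} of $\mu_*$ is
$$
D_*:=\inf\{\sH(\mu_*,\mu):\sF(\mu)<F_*\}-F_* ,
$$
which is infinite exactly when $\mu_*$ is the global minimizer. By (i), $\mu_*$ is a strict local minimizer. So the minimum of $\sF$ over a small sphere around it exceeds $F_*$, and $D_*>0$. Put
$$
O_r:=\{x\in\T^N:\sW(\mu^x,\mu_*)\le r\}.
$$
The next lemma transfers estimates under $\Pi$ to the system started from $\mu_0^{\otimes N}$.

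\begin{lemma}\label{L:warm}
Suppose Hypotheses \ref{H:S} and \ref{H:min} hold, and let $r,\eps>0$. Every sufficiently large $T$ has the following property. If $u_N:\T^N\to[0,1]$ are functions, allowed to depend measurably on the whole paths of the clocks, such that
$$
\bP\big(\<\1_{O_r},u_N\>\le e^{-N(F_*+\eps)}\big)\to1,
$$
then $\E\,u_N(\X_T)\to0$.
\end{lemma}

\pf The function $\log\mu_*$ is Lipschitz, because $\mu_*=\Gamma_{\mu_*}$. By \eqref{e:weight}, on $O_{r'}$,
$$
\frac{d\mu_*^{\otimes N}}{d\Pi}(x)=\exp\Big(N\int\log\mu_*\,d\mu^x+N\sE(\mu^x)+o(N)\Big)\le e^{N(F_*+Cr')+o(N)}.
$$
Fix $r'\in(0,r]$ with $Cr'\le\eps/2$. By Sanov's theorem, $\mu_*^{\otimes N}(O_{r'}^c)$ is exponentially small. So there is $\eta>0$, which does not depend on $T$ or on $(u_N)$, such that $\int u_N\,d\mu_*^{\otimes N}\le e^{-3\eta N}$ with probability tending to $1$.

By Lemma \ref{L:one}, $\E\log\chi_T<\eta$ for all large $T$. Fix such a $T$. Given the clocks, let $\mathsf P$ be the law of $\X_T$ and let $\mathsf Q=\bigotimes_i\rho^i_T$ be the law of $(\bar X^1_T,\dots,\bar X^N_T)$. Here $(\rho^i_T,\chi^i_T)$ is the copy of $(\rho_T,\chi_T)$ determined by $L^i$. By Cauchy--Schwarz and the law of large numbers, with probability tending to $1$,
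\begin{equation}\label{e:Q}
\int u_N\,d\mathsf Q\le\Big(\prod_i\chi^i_T\int u_N\,d\mu_*^{\otimes N}\Big)^{1/2}\le e^{-\eta N}.
\end{equation}
Write $\Ent(\cdot|\cdot)$ for relative entropy. Girsanov's theorem, applied conditionally on the clocks, and Lemma \ref{L:finite} give
$$
\E\,\Ent(\mathsf P|\mathsf Q)\le CN\,\E\Big[L^1_T\sup_{t\le T}\sW(\mu^N_t,\mu_t)^2\Big]=o(N).
$$
On the event \eqref{e:Q}, the entropy inequality and the bound $e^{\eta Nu}\le1+e^{\eta N}u$ for $u\in[0,1]$ yield
$$
\eta N\int u_N\,d\mathsf P\le\Ent(\mathsf P|\mathsf Q)+\log\int e^{\eta Nu_N}d\mathsf Q\le\Ent(\mathsf P|\mathsf Q)+\log2 .
$$
Divide by $\eta N$ and take expectations. \qed

\begin{lemma}\label{L:well}
Suppose Hypothesis \ref{H:min}{\rm(i)} holds.
\begin{enumerate}
\item[\rm(i)] If $0<a<D_*$ and $r>0$, then $\inf\{\sF(\mu):\sH(\mu_*,\mu)<F_*+a,\ \sW(\mu,\mu_*)\ge r\}>F_*$.
\item[\rm(ii)] If $a>D_*$, there is $\eta>0$ with the following property. For every $\mu$ with $\sF(\mu)\le F_*+\eta$, there is $\mu'$ with $\sF(\mu')\le F_*-\eta$ and $\sH(\mu,\mu')\le F_*+a$.
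\end{enumerate}
\end{lemma}

\pf Let $\mu\ne\mu_*$ satisfy $\sF(\mu)\le F_*$. Either $\sF(\mu)<F_*$, or $\mu$ is not a local minimizer. In both cases \eqref{e:height} shows that, for any $a>0$,
\begin{equation}\label{e:down}
\hbox{there is $\mu'$ with $\sF(\mu')<F_*$ and $\sH(\mu,\mu')<F_*+a$.}
\end{equation}
If either assertion fails, compactness provides a sequence of counterexamples $\mu^n\to\mu$ with $\limsup_n\sF(\mu^n)\le F_*$. Then $\sF(\mu)\le F_*$, and $\sH(\mu^n,\mu)<F_*+a$ for large $n$ by \eqref{e:height}.

In (i) we have $\mu\ne\mu_*$ and $\sH(\mu_*,\mu)<F_*+a$. So \eqref{e:down} gives $D_*<a$, a contradiction. In (ii), where $\mu^n$ is a counterexample for $\eta=1/n$, statement \eqref{e:down} holds also for $\mu=\mu_*$, by the definition of $D_*$. The resulting $\mu'$ serves for $\mu^n$ when $n$ is large, again a contradiction. \qed

\begin{theorem}\label{T:chaos}
Suppose Hypotheses \ref{H:S} and \ref{H:min} hold, $W$ is smooth and symmetric, and \eqref{e:PS} starts from $\mu_0^{\otimes N}$.
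\begin{enumerate}
\item[\rm(i)] For every $a\in(0,D_*)$,
$$
\lim_{N\to\infty}\ \sup_{t:\,\Psi(t)\le e^{aN}}\E\,\sW(\mu^N_t,\mu_t)=0 .
$$
If $D_*=\infty$, the supremum may be taken over all $t\ge0$.
\item[\rm(ii)] If $D_*<\infty$, there is $r_0>0$ such that for every $a>D_*$,
$$
\lim_{N\to\infty}\ \sup_{t:\,\Psi(t)\ge e^{aN}}\bP\big(\sW(\mu^N_t,\mu_t)\le r_0\big)=0 .
$$
\end{enumerate}
Thus, for a non-global minimizer, the threshold scale is $\exp(e^{ND_*})$ in case {\rm(a)} and $e^{ND_*}$ in case {\rm(b)}.
\end{theorem}

\pf In this proof, the constants $c$ do not depend on the time $T$ of Lemma \ref{L:warm}. This allows us to choose $T$ after them.

(i) Fix $r>0$. By Lemma \ref{L:finite} and the convergence $\mu_t\to\mu_*$, it is enough to prove the following for all large $T$: for every sequence $t_N\ge T$ in the stated range, $\bP(\X_{t_N}\notin O_r)\to0$. This probability equals $\E\,u_N(\X_T)$ with $u_N:=P_{T,t_N}\1_{O_r^c}$.

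If $D_*=\infty$, then $\mu_*$ is the unique global minimizer and $F_*=0$. By invariance and \eqref{e:weight}, $\<1,u_N\>=\Pi(O_r^c)\le e^{-cN}$ for large $N$, whatever $t_N$ is. Lemma \ref{L:warm} gives the claim.

If $D_*<\infty$, choose $a'\in(a,D_*)$ and put $V:=\{x:\sH(\mu_*,m_x)<F_*+a'\}$ and $r':=a'/(2M)$. By invariance,
\begin{equation}\label{e:three}
\<\1_{O_{r'}},u_N\>\le\Pi(O_{r'}\setminus V)+\Pi(V\setminus O_r)+\<\1_V,\1_V-P_{T,t_N}\1_V\>.
\end{equation}
On $O_{r'}\setminus V$ we have $\sF(m_x)\ge F_*+a'/2-o(1)$ by \eqref{e:height}. On $V\setminus O_r$ we have $\sF(m_x)\ge F_*+c$ for large $N$, by Lemma \ref{L:well}(i). So the first two terms are at most $e^{-N(F_*+c)+o(N)}$. On $V$ we have $\sF(m_x)\ge F_*$, so $\Pi(V)\le e^{-NF_*+o(N)}$. By Proposition \ref{P:slow} and Lemma \ref{L:land}(iii), the expectation of the third term is at most
$$
N^C\big(e^{aN}\sG(\1_V)\,\Pi(V)\big)^{1/2}\le e^{-N(F_*+(a'-a)/2)+o(N)}.
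$$
By Markov's inequality, \eqref{e:three} verifies the assumption of Lemma \ref{L:warm}, with radius $r'$. The claim follows.

(ii) Choose $r>0$ so that $\sF\ge F_*$ on the ball of radius $2r$ around $\mu_*$. Then
\begin{equation}\label{e:ball}
\Pi(O_r)\le e^{-NF_*+o(N)}.
\end{equation}
Let $\Psi(t_N)\ge e^{aN}$. We show that $\bP(\X_{t_N}\in O_r)\to0$. Since $\mu_{t_N}\to\mu_*$, this proves (ii) with $r_0=r/2$.

Fix $D_*<a_1<a_2<a$, and let $n:=\lceil e^{a_2N}\rceil$. For large $N$, the times of Proposition \ref{P:fast} satisfy $T\le s_0$ and $s_n\le t_N$. Put $g_s:=P_{s,t_N}\1_{O_r}$. The non-negative numbers $\|g_{s_k}\|^2-\|g_{s_{k-1}}\|^2$, $1\le k\le n$, have sum at most $\Pi(O_r)$. By \eqref{e:half} and \eqref{e:good}, with probability tending to $1$ there is $k$ such that $g:=g_{s_{k-1}}$ satisfies
\begin{equation}\label{e:flat}
\sG(g)\le N^C\,\Pi(O_r)/n\le e^{-N(F_*+a_2)+o(N)}.
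\end{equation}
Note that $0\le g\le1$ and $\int g\,d\Pi=\Pi(O_r)$. By \eqref{e:ball},
\begin{equation}\label{e:mass}
\sum_m\Pi(\Omega_m)\,\bar g(m)\le e^{-NF_*+o(N)}.
\end{equation}

Take $\eta$ from Lemma \ref{L:well}(ii), applied with $a_1$. Let $m$ be a type with $\sF(m)\le F_*+\eta$. Let $\mu'$ be the measure that the lemma associates with $m$, and put $m':=[\mu']$. For large $N$ we have $\sH(m,m')\le F_*+a_1$ and $\sF(m')\le F_*-\eta+o(1)$. By \eqref{e:mass} and \eqref{e:weight}, $\bar g(m')\le e^{-\eta N+o(N)}$. By Lemma \ref{L:land}(ii) and \eqref{e:flat},
$$
\bar g(m)\le e^{-\eta N+o(N)}+e^{-(a_2-a_1)N/2+o(N)}\le e^{-cN}.
$$
The remaining types have total weight at most $e^{-N(F_*+\eta)+o(N)}$. Combining these bounds with \eqref{e:mass}, \eqref{e:flat} and Lemma \ref{L:land}(i), we obtain
$$
\|g\|^2\le2\|g-\bar g\|^2+2\sum_m\Pi(\Omega_m)\,\bar g(m)^2\le e^{-N(F_*+c)+o(N)}.
$$
Now let $u_N:=g_T$. Since $\|g_T\|\le\|g\|$, with probability tending to $1$,
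$$
\<\1_{O_r},u_N\>\le\Pi(O_r)^{1/2}\|g\|\le e^{-N(F_*+c/2)+o(N)}.
$$
For large $T$, Lemma \ref{L:warm} gives $\bP(\X_{t_N}\in O_r)=\E\,u_N(\X_T)\to0$. \qed

\section{Example}\label{S:7}

We take $d=1$ and consider rotators with coupling $J>2$ in an external field $\theta>0$:
$$
W(x,y)=-J\cos2\pi x\,\cos2\pi y-\theta(\cos2\pi x+\cos2\pi y)+2w_0 ,
$$
where $w_0$ is chosen so that $\min\sF=0$. Put $z(\mu):=\int\cos2\pi x\,\mu(dx)$. With the initial value $1/2$, equation \eqref{e:MF} becomes
\begin{equation}\label{e:ex}
dX_t=-\pi\big(J\,\E[\cos2\pi X_t]+\theta\big)\sin(2\pi X_t)\,dL_t+dB_{L_t},\qquad X_0=1/2 .
\end{equation}

Let $I_0(u):=\int_0^1e^{u\cos2\pi x}dx$ and $\psi:=I_0'/I_0$. The function $\psi$ is odd and increasing, maps $\R$ onto $(-1,1)$, and has $\psi'(0)=1/2$. It is strictly concave on $[0,\infty)$; see \cite{Pe}. For $|z|<1$, let $\pi_z$ be the probability density proportional to $\exp(\psi^{-1}(z)\cos2\pi x)$. It is the unique minimizer of $\sF$ on $\{\mu:z(\mu)=z\}$, and
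$$
F(z):=\sF(\pi_z)=z\psi^{-1}(z)-\log I_0(\psi^{-1}(z))-\tfrac12Jz^2-\theta z+w_0 .
$$
Since $F'(z)=\psi^{-1}(z)-Jz-\theta$, the critical points of $F$ solve $z=\psi(Jz+\theta)$. For small $\theta>0$ there are exactly three, $z_-<z_0<z_+$. The points $z_\pm$ are strict local minima, $z_0$ is a local maximum, and $0=F(z_+)<F(z_-)$.

\begin{prop}
Suppose Hypothesis \ref{H:S} holds with case {\rm(a)}. Let $J>2$ and let $\theta>0$ be sufficiently small. Then the solution of \eqref{e:ex} satisfies Hypothesis \ref{H:min} with $\mu_*=\pi_{z_-}$, and
$$
D=D_*=F(z_0)-F(z_-)>0 .
$$
Hence the particle system has $\tmix=\exp(e^{ND+o(N)})$. When all particles start at $1/2$, the threshold of Theorem \ref{T:chaos} lies on the same scale.
\end{prop}

\pf On the segment from $\mu$ to $\pi_{z(\mu)}$, the energy is constant and the entropy is convex. Also $\sF(\mu)\ge F(z(\mu))$ whenever $\sF(\mu)<\infty$, and $z(\cdot)$ is continuous. It follows that the local minimizers of $\sF$ are $\pi_{z_-}$ and $\pi_{z_+}$, and that for measures of finite free energy with $z(\mu)\le z(\mu')$,
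$$
\sH(\mu,\mu')=\sF(\mu)\vee\sF(\mu')\vee\max_{z(\mu)\le z\le z(\mu')}F(z).
$$
This gives Hypothesis \ref{H:min}(i) and the values of $D$ and $D_*$.

It remains to prove convergence. Put $\zeta_t:=z(\mu_t)$. Given $S$, the distance from $0$ of the process $Y$ in \eqref{e:Y} is a reflected Brownian motion on $[0,1/2]$ with drift $-\pi u_r\sin2\pi y$, where $u_r:=J\zeta_{S_r}+\theta$. By the one-dimensional comparison theorem, $\cos2\pi Y_r$ is stochastically increasing in its initial value and in the path $u$.

Fix $z'\in(z_-,z_0)$, so that $\psi(Jz'+\theta)<z'$. Suppose that $\zeta_s\le z'$ on $[0,t]$. Since $\cos2\pi Y_0=-1$, we may compare with the stationary process in the constant field $Jz'+\theta$. This gives $\zeta_t\le\psi(Jz'+\theta)<z'$. By continuity, $\zeta_t<z'$ for all $t$.

Let $\overline\zeta$ and $\underline\zeta$ be the upper and lower limits of $\zeta_t$. Compare with constant fields from a late time on, and use ergodicity and $L_t\to\infty$. We get
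$$
\overline\zeta\le\psi(J\overline\zeta+\theta),\qquad \underline\zeta\ge\psi(J\underline\zeta+\theta).
$$
As $\overline\zeta\le z'$, the first inequality forces $\overline\zeta\le z_-$. The second forces $\underline\zeta\ge z_-$. So $\zeta_t\to z_-$, and $\mu_t\to\pi_{z_-}$ by Lemma \ref{L:one}. The last assertions follow from Theorems \ref{T:Arr} and \ref{T:chaos}. \qed

\begin{remark}\rm
Take $\kappa>0$ and $\nu(dx)=x^{-1-\alpha}\1_{\{x>1\}}dx$, which lies in the class of subordinators of \cite{ZC}. The verification above applies in case (b) as well. For $\alpha>1$, equation \eqref{e:ex} describes its particle system up to the scale $e^{ND}$. For $0<\alpha<1$, it does so up to the scale $\exp(e^{ND})$, with the same $D$.
\end{remark}

\end{document}
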